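# Which Matrices Are Spatial Rank Covariance Matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spatial rank covariance matrix (RCM) supplies the axes of the robust scatter estimator studied by Yu, Dang and Chen (2015). We ask which matrices it can equal when the distribution ranges over all probability measures on $\mathbb R^d$. The attainable set is shown to be compact and convex. For $d\le3$ it consists exactly of the positive semidefinite $\Sigma$ such that $\mathrm{tr}(A\Sigma^{1/2})\le\sqrt{\pi/6}\,\mathbb E\|AN\|$ for all positive semidefinite $A$, where $N$ is standard normal. For $d\ge4$ these inequalities are necessary but not sufficient. They then determine the set up to an explicit factor $\kappa_d>3/\pi$, which is best possible. Elliptical distributions, with atoms and singular scatter allowed, produce every attainable matrix if and only if $d\le3$. As an application, we find the exact breakdown points of the leading eigenspaces of the RCM and characterize the combinations of them that can occur. None exceeds $1-2^{-1/3}$.

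**Key words and phrases:** Spatial rank; rank covariance matrix; compatibility problem; Gini mean difference; elliptical distribution; breakdown point.

## 1 Introduction

Visuri, Koivunen and Oja (2000) proposed estimating scatter by keeping the eigenvectors of the spatial rank covariance matrix (RCM) and replacing its eigenvalues by robust squared scales. At elliptical models the principal axes are eigenvectors of the RCM (Marden, 1999). Yu, Dang and Chen (2015) studied the resulting modified estimator (MRCM) and obtained a breakdown point close to $1/2$. The discarded eigenvalues still matter, because their gaps decide how stable the retained eigenvectors are. On the line the RCM equals $1/3$ for every continuous distribution. In higher dimensions it depends on the distribution, and we ask what values it can take.

The corresponding question has a long history for componentwise ranks. Every correlation matrix of order at most nine is a Spearman matrix (Devroye and Letac, 2015). This fails from order twelve (Wang, Wang and Wang, 2019), and already from order ten (Wang and Zhang, 2026). Kendall matrices form a cut polytope (McNeil, Nešlehová and Smith, 2022). For the spatial sign covariance matrix the question is trivial, since symmetric masses on the eigenvectors produce any positive semidefinite matrix of unit trace. Dürre, Tyler and Vogel (2016) study its eigenvalues at elliptical models. For the RCM there are calculations at particular models (Möttönen, Oja and Tienari, 1997), but we know of no description of its range.

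Our approach is a duality between spatial ranks and the multivariate Gini mean difference. It turns the boundary of the range into a family of equilibrium problems with quadratic attraction and repulsion by distance. The isotropic problem has a known solution (Carrillo and Shu, 2023; Frank and Matzke, 2023). Ellipsoidal solutions are known for certain singular anisotropic kernels (Frank et al., 2025). We prove what is needed here directly. The special role of dimension three comes from Archimedes' theorem on projections of the sphere, as it does in the work of Devroye and Letac.

Section 2 describes the attainable matrices and the distributions that generate the boundary. Section 3 applies the description to the robustness of the axes. Section 4 tabulates the constants, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 The set of spatial rank covariance matrices

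### 2.1 Spatial ranks and the Gini mean difference

Let $S(x)=x/\|x\|$, with $S(0)=0$. A prime denotes an independent copy. For $Z$ with distribution $F$ on $\mathbb R^d$, put

$$R(z,F)=\mathbb E\,S(z-Z),\qquad R_Z=R(Z,F),\qquad \Sigma_R(F)=\Sigma_R(Z)=\mathbb E\,R_ZR_Z^T .$$

The object of this paper is

$$\mathcal C_d=\{\Sigma_R(F): F\text{ is a probability measure on }\mathbb R^d\}.$$

No moments are assumed. Empirical distributions are included, so every upper bound on $\mathcal C_d$ also holds for the matrix $\Sigma_R(F_n)$ of any sample.

The Gini mean difference of $X$ is $\Delta(X)=\mathbb E\|X-X'\|$. If $X$ is integrable and defined jointly with $Z$, then antisymmetry of $S$ gives

$$\mathbb E\,X^TR_Z=\tfrac12\,\mathbb E\,(X-X')^TS(Z-Z')\le\tfrac12\Delta(X). \tag{1}$$

Equality holds for $X=Z$, which is a known representation of $\Delta$ (see Dang, Sang and Weatherall, 2019). Inequality (1) is a vector analogue of the conditions of Landau (1953) on tournament scores.

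A distribution is called *elliptical* if it is that of $b+B\zeta$, where $\zeta$ is spherically symmetric and $B$ is any $d\times d$ matrix. One spherical vector $V_d$, with identity covariance, has a special role. For $d\ge3$ it is uniform on the sphere of radius $\sqrt d$. For $d\le2$ it consists of the first $d$ coordinates of $V_3$.

### 2.2 Attainable matrices

Write $A\succeq0$ for positive semidefiniteness, let $N$ be standard normal in $\mathbb R^d$, and put $c_0=\sqrt{\pi/6}$. Define

$$\mathcal E_d=\{\Sigma\succeq0:\ \mathrm{tr}(A\Sigma^{1/2})\le c_0\,\mathbb E\|AN\|\ \text{ for all }A\succeq0\}.$$

Define also

$$\tau_1=\frac13,\qquad \tau_2=\frac{\pi^2}{24},\qquad \tau_d=\left\{\frac{2^{d-2}\,\Gamma(d/2)^2}{\sqrt\pi\,\Gamma(d-1/2)}\right\}^2\ \ (d\ge3),\qquad \kappa_d=\frac{6d\,\tau_d}{\pi(\mathbb E\|N\|)^2}.$$

**Theorem 2.1** *Let $d\ge1$.*

*(i) The set $\mathcal C_d$ is compact and convex. A matrix $\Sigma\succeq0$ belongs to it if and only if, for every positive definite $W$,*

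$$\mathrm{tr}(W\Sigma)\le\max_{Z:\ \mathbb E\|Z\|^2<\infty}\{\Delta(Z)-\mathbb E\,Z^TW^{-1}Z\}.$$

*(ii) We have*

$$\kappa_d\,\mathcal E_d\subset\mathcal C_d\subset\mathcal E_d,$$

*and $\kappa_d$ cannot be replaced by a larger factor.*

*(iii) We have $\kappa_d=1$ for $d\le3$, $3/\pi<\kappa_d<1$ for $d\ge4$, and $\kappa_d\to3/\pi$. In particular, $\mathcal C_d=\mathcal E_d$ if and only if $d\le3$.*

**Remark 2.1** (i) Averaging over sign changes shows that deleting the off-diagonal entries of $A$ does not increase $\mathbb E\|AN\|$. Membership of $\mathcal E_d$ is therefore a condition on the eigenvalues $\lambda_i$ of $\Sigma$:

$$\sum_i a_i\sqrt{\lambda_i}\le c_0\,\mathbb E\Big(\sum_i a_i^2N_i^2\Big)^{1/2}\qquad\text{for all }a_1,\dots,a_d\ge0 .$$

(ii) For $d=2$ the right side is the perimeter of the ellipse with semi-axes $a_1,a_2$, divided by $4\sqrt3$.

(iii) In every dimension, these inequalities locate the boundary of $\mathcal C_d$ along each ray to within five percent.

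Excluding atoms imposes essentially one further restriction.

**Theorem 2.2** *A matrix $\Sigma$ is the RCM of an atomless distribution if and only if either $\Sigma\in\mathcal C_d$ and $\mathrm{tr}\,\Sigma>1/3$, or $\Sigma=uu^T/3$ for a unit vector $u$.*

Taking $W$ to be a projection in the proof of Theorem 2.1 gives the following bounds.

**Corollary 2.1** *Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of any RCM. Then $\lambda_1+\dots+\lambda_k\le\tau_k<1/2$ for $k\le d$. Equality holds for $V_k$ placed in a $k$-dimensional subspace.*

### 2.3 Extremal distributions

Call a nonzero $\Sigma\in\mathcal C_d$ *outer* if $t\Sigma\notin\mathcal C_d$ for all $t>1$. Each ray in the positive semidefinite cone contains exactly one outer matrix. At these matrices the RCM identifies the distribution, unless the rank is one.

**Theorem 2.3** *Let $\Sigma$ be outer, with rank $k\ge2$.*

*(i) Up to the maps $z\mapsto cz+b$ with $c>0$, exactly one distribution has RCM equal to $\Sigma$. It is atomless and has bounded support, on which its rank function is affine.*

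*(ii) This distribution is elliptical if and only if $k\le3$ or the nonzero eigenvalues of $\Sigma$ are all equal. In these cases it is an affine image of $V_k$.*

*Moreover, every matrix in $\mathcal C_d$ is the RCM of an elliptical distribution if and only if $d\le3$.*

**Remark 2.2** For $d\le3$ the outer matrices are exactly the matrices $\Sigma_R(AV_d)$ with $A\succeq0$ and $A\ne0$. If $A=\mathrm{diag}(a_1,\dots,a_d)$, this matrix is diagonal, with entries $\lambda_i$ given by

$$\sqrt{\lambda_i}=c_0\,\mathbb E\,\frac{a_iN_i^2}{\|AN\|}. \tag{2}$$

This is verified at the end of the proof of Theorem 2.3.

## 3 Robustness of the principal axes

Recalling Tyler's discussion of Davies and Gather (2005), Yu, Dang and Chen (2015, Remark 3.4(v)) note that a high breakdown point of a scatter matrix need not protect its eigenvectors. They leave the breakdown of eigenvectors aside. We measure it by the largest principal angle between subspaces, as do Han, Kim and Jung (2024).

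### 3.1 Maximum bias

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma_R(F)$, with orthonormal eigenvectors $v_1,\dots,v_d$. For $k<d$ put $g_k=\lambda_k-\lambda_{k+1}$. When $g_k>0$, let $b_k(\varepsilon,F)$ be the supremum, over all distributions $H$, of the largest principal angle between $\mathrm{span}(v_1,\dots,v_k)$ and a leading $k$-dimensional eigenspace of $\Sigma_R((1-\varepsilon)F+\varepsilon H)$. Put

$$\eta(\varepsilon)=\frac{(1-\varepsilon)^{-3}-1}{3}.$$

**Theorem 3.1** *For any $F$ with $g_k>0$ and any $0<\varepsilon<1$,*

$$b_k(\varepsilon,F)=\begin{cases}\frac12\arcsin\{\eta(\varepsilon)/g_k\}&\text{if }\eta(\varepsilon)<g_k,\\[2pt] \pi/2&\text{if }\eta(\varepsilon)>g_k.\end{cases}$$

### 3.2 Breakdown point

Define $\varepsilon_k^*(F)=\inf\{\varepsilon:b_k(\varepsilon,F)=\pi/2\}$, and set $\varepsilon_k^*(F)=0$ if $g_k=0$. By Theorem 3.1,

$$\varepsilon_k^*(F)=1-(1+3g_k)^{-1/3}.$$

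Section 2 then determines which values can occur together.

**Corollary 3.1** *Let $d\ge2$, let $\varepsilon_1,\dots,\varepsilon_{d-1}\in[0,1)$, and put $\mu_i=\sum_{k\ge i}\eta(\varepsilon_k)$. There is an $F$ with $\varepsilon_k^*(F)=\varepsilon_k$ for all $k<d$ if and only if $\mathrm{diag}(\mu_1,\dots,\mu_{d-1},0)\in\mathcal C_d$. In particular,*

$$\max_F\varepsilon_k^*(F)=1-(1+3\tau_k/k)^{-1/3}\le1-2^{-1/3},$$

*and every $F$ satisfies $\min_k\varepsilon_k^*(F)<1/\{d(d-1)\}$.*

**Remark 3.1** (i) The value $1-2^{-1/3}$ is also the known breakdown point of Spearman's correlation (see Raymaekers and Rousseeuw, 2021).

(ii) The MRCM uses the eigenvectors of the RCM, although its robust scales may order them differently. If the $\lambda_i$ are distinct, the proof of Theorem 3.1 shows that contamination just below $\varepsilon_k^*$ can turn $v_k$ and $v_{k+1}$ through nearly $\pi/4$ in their plane. No reordering reduces that error.

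## 4 Numerical values

Table 1 evaluates the closed formulas above.

| $k$ | 1 | 2 | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\tau_k$ | 0.333 | 0.411 | 0.444 | 0.461 | 0.470 | 0.486 | 0.500 |
| $\kappa_k$ | 1 | 1 | 1 | 0.997 | 0.992 | 0.976 | 0.955 |
| $\max_F\varepsilon_k^*$ (%) | 20.6 | 14.8 | 11.5 | 9.4 | 8.0 | 4.4 | 0 |

Table 1: The bound on the sum of $k$ eigenvalues, the factor of Theorem 2.1 in dimension $k$, and the largest breakdown point of a leading $k$-dimensional eigenspace in any dimension $d>k$.

## 5 Discussion

The range of the RCM is a convex body in every dimension, although $\Sigma_R(F)$ is cubic in $F$. Up to dimension three it is explicit, and its outer boundary comes from linear images of the uniform distribution on a sphere in $\mathbb R^3$.

For $d\ge4$ our exact description is variational. We have no closed form for the outer matrices of rank at least four whose nonzero eigenvalues are not all equal. Theorem 2.3 shows that they cannot come from elliptical distributions, and it would be interesting to identify the distributions that do produce them.

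## 6 Appendix

We use two published facts.

**(F1)** A real variable $\xi$ with standard deviation $\sigma>0$ satisfies $\Delta(\xi)\le2\sigma/\sqrt3$, with equality exactly for uniform distributions (Plackett, 1947).

**(F2)** Independent integrable vectors satisfy $2\mathbb E\|X-\tilde X\|\ge\Delta(X)+\Delta(\tilde X)$, with equality exactly when their laws agree (Székely and Rizzo, 2013). Equivalently, $\Delta$ is strictly concave in the law.

Let $\Theta$ be uniform on the unit sphere, and put $\gamma=1/\mathbb E|\Theta_1|$. Rotational invariance gives

$$\begin{aligned}\|x\|&=\sqrt{\pi/2}\;\mathbb E|N^Tx|=\gamma\,\mathbb E|\Theta^Tx|,\\ S(x)&=\sqrt{\pi/2}\;\mathbb E\,N\,\mathrm{sgn}(N^Tx)=\gamma\,\mathbb E\,\Theta\,\mathrm{sgn}(\Theta^Tx).\end{aligned}\tag{3}$$

We also use the representation

$$\Sigma_R(F)=\mathbb E\,S(Z_1-Z_2)S(Z_1-Z_3)^T, \tag{4}$$

where the $Z_i$ are independent with law $F$. It shows that $\Sigma_R$ is weakly continuous at atomless laws.

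**Lemma 1** *Let $A\succeq0$.*

*(a) If $\mathrm{Cov}(X)=A^2$, then $\Delta(X)\le2c_0\mathbb E\|AN\|$.*

*(b) If $\zeta$ is spherical with identity covariance, then $\Delta(A\zeta)=\Delta(\zeta)\,\mathbb E\|AN\|/\mathbb E\|N\|$. Moreover $\Delta(V_d)=2\sqrt{d\tau_d}$, so that $\Delta(AV_d)=2c_0\sqrt{\kappa_d}\,\mathbb E\|AN\|$.*

*(c) The law of $V_d$ is the unique maximizer of $\Delta(X)$ subject to $\mathbb E\|X\|^2=d$.*

*(d) We have $\tau_d<1/2$, and $\kappa_d$ has the properties stated in Theorem 2.1(iii).*

**Proof:** Part (a) follows from (3) by applying (F1) to $N^TX$, conditionally on $N$. The same formula gives $\Delta(A\zeta)=\sqrt{\pi/2}\,\Delta(\zeta_1)\,\mathbb E\|AN\|$, which proves the first claim of (b).

Let $\xi$ be the first coordinate of $V_d$. For $d\le3$ it is uniform on $[-\sqrt3,\sqrt3]$, which gives $\Delta(V_d)=2c_0\mathbb E\|N\|=2\sqrt{d\tau_d}$. For $d\ge3$, the variable $\|V_d-V_d'\|^2/(4d)$ has the beta distribution with both parameters $(d-1)/2$. The mean of its square root is $\sqrt{\tau_d}$, by the duplication formula. This proves (b) and shows that $\kappa_d=\frac34\Delta(\xi)^2$.

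For (c), the density of $\xi$ is even and nonincreasing on $(0,\infty)$. Thus $\psi(t)=\mathbb E|t-\xi|$ is even, and $\psi'(t)=P(|\xi|\le t)$ is concave on $[0,\infty)$ and vanishes at $0$. Hence $\psi'(t)/t$ is nonincreasing, and $\psi$ is a concave function of $t^2$. By (3),

$$u(x)=\mathbb E\|x-V_d\|=\gamma\,\mathbb E\,\psi(\|x\|\Theta_1)$$

is a concave function of $\|x\|^2$. This function is affine on the range of $\|V_d\|^2$. Indeed, the range is a single point for $d\ge3$, and for $d\le2$ the function $\psi$ is quadratic on $[-\sqrt3,\sqrt3]$. Jensen's inequality gives $\mathbb E\,u(X)\le\mathbb E\,u(V_d)=\Delta(V_d)$, and (F2) completes the proof of (c).

For (d), we have $4d\tau_d=\Delta(V_d)^2<\mathbb E\|V_d-V_d'\|^2=2d$. By (F1), $\kappa_d\le1$, with equality exactly when $\xi$ is uniform, that is, when $d\le3$. By (c), $\Delta(V_d)>\Delta(N)=\sqrt2\,\mathbb E\|N\|$, which says that $\kappa_d>3/\pi$. Finally, $\kappa_d<3d/\{\pi(\mathbb E\|N\|)^2\}\to3/\pi$. □

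We now enlarge the class of laws of spatial ranks. Let $\mathcal P$ be the set of laws of vectors $Y$ in the closed unit ball such that

$$\mathbb E\,g(Y)^TY\le\tfrac12\Delta(g(Y))\qquad\text{for every continuous }g:\mathbb R^d\to\mathbb R^d. \tag{5}$$

Constant functions $g$ show that $\mathbb EY=0$. Put

$$\mathcal K=\{\mathbb E\,YY^T:\text{the law of }Y\text{ is in }\mathcal P\},\qquad h(W)=\sup_{\Sigma\in\mathcal K}\mathrm{tr}(W\Sigma).$$

By (1), $\mathcal C_d\subset\mathcal K$. We shall prove equality. Until then, "outer" refers to $\mathcal K$.

**Lemma 2** *The set $\mathcal K$ is compact, convex and invariant under orthogonal conjugation. If $0\preceq\tilde\Sigma\preceq\Sigma\in\mathcal K$, then $\tilde\Sigma\in\mathcal K$. Every $\Sigma\succeq0$ with trace at most $1/3$ is in $\mathcal K$.*

**Proof:** Condition (5) is preserved under weak limits. It is preserved under mixtures by (F2). If the law of $Y$ is in $\mathcal P$ and $B$ is a linear contraction, then

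$$\mathbb E\,g(BY)^TBY\le\tfrac12\Delta(B^Tg(BY))\le\tfrac12\Delta(g(BY)),$$

so the law of $BY$ is in $\mathcal P$. Every $\tilde\Sigma$ with $0\preceq\tilde\Sigma\preceq\Sigma$ has the form $B\Sigma B^T$ for a contraction $B$. The last claim follows by convexity, since $0$ and all matrices $uu^T/3$ with $\|u\|=1$ are RCMs. □

For $W\succeq0$ with Moore–Penrose inverse $W^+$, and square-integrable $Z$ with values in $\mathrm{ran}\,W$, put

$$J_W(Z)=\Delta(Z)-\mathbb E\,Z^TW^+Z .$$

**Lemma 3** *Let $W\succeq0$ be nonzero. Suppose that the law of $Y$ is in $\mathcal P$ and $\mathbb E\,Y^TWY=h(W)$. Put $X=WY$. Then the law of $X$ is the unique maximizer of $J_W$, and $J_W(X)=h(W)=\Delta(X)/2$. Moreover $X$ is atomless, and $R_X=Y=W^+X$ almost surely.*

**Proof:** If $Z$ lies in $\mathrm{ran}\,W$, so does $R_Z$. Since $\Delta(Z)=2\mathbb E\,Z^TR_Z$, completing the square gives

$$J_W(Z)=\mathrm{tr}\{W\Sigma_R(Z)\}-\mathbb E\,(Z-WR_Z)^TW^+(Z-WR_Z)\le h(W). \tag{6}$$

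On the other hand, (5) with $g(y)=Wy$ gives $\Delta(X)\ge2h(W)$, while $\mathbb E\,X^TW^+X=h(W)$. Thus $J_W(X)\ge h(W)$, and equality holds throughout. In particular $X=WR_X$ and $\mathrm{tr}\{W\Sigma_R(X)\}=h(W)$. The maximizing law is unique by (F2).

Suppose that $X$ has an atom $x$ of mass $p$. Take a unit vector $e\in\mathrm{ran}\,W$ and an independent symmetric sign $\sigma$, and put $X_\delta=X+\delta\sigma e\,1\{X=x\}$. As $\delta\downarrow0$,

$$R_{X_\delta}\to R_X+\tfrac p2\,\sigma e\,1\{X=x\}.$$

Hence $\mathrm{tr}\{W\Sigma_R(X_\delta)\}\to h(W)+p^3e^TWe/4>h(W)$, which is impossible. So $X$ is atomless.

Let $Q$ be the orthogonal projection onto $\ker W$. Applying (5) with $g(y)=Wy+tQy$ gives

$$h(W)+t\,\mathbb E\|QY\|^2\le\tfrac12\,\mathbb E\big(\|X-X'\|^2+t^2\|QY-QY'\|^2\big)^{1/2}=h(W)+o(t)$$

as $t\downarrow0$. The last step uses dominated convergence and the fact that $X\ne X'$ almost surely. Therefore $QY=0$, and $Y=W^+X=R_X$. □

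**Lemma 4** *For each outer $\Sigma\in\mathcal K$ there is a bounded, centered, atomless vector $X_\Sigma$ with $\mathbb E\|X_\Sigma\|^2=1$ and the following properties. Here $A=\mathrm{Cov}(X_\Sigma)^{1/2}$.*

*(a) Its RCM is $\Sigma$, and its rank function is linear on its support. Also $\mathrm{ran}\,A=\mathrm{ran}\,\Sigma$ and $\mathrm{tr}(A\Sigma^{1/2})=\Delta(X_\Sigma)/2$.*

*(b) Its law uniquely maximizes $\Delta$ among centered laws with covariance $A^2$.*

*(c) If $\mathrm{rank}\,\Sigma\ge2$ and $\Sigma_R(Z)=\Sigma$, then $Z$ has the law of $cX_\Sigma+b$ for some $c>0$ and $b$.*

*(d) Its law depends continuously on $\Sigma$, and is invariant under every orthogonal $O$ with $O\Sigma O^T=\Sigma$.*

**Proof:** By Lemma 2, $\Sigma$ is a boundary point of the closed convex set $\{K-M:K\in\mathcal K,\ M\succeq0\}$. A supporting hyperplane gives a nonzero $W\succeq0$ with $\mathrm{tr}(W\Sigma)=h(W)$. We say that $W$ *supports* $\Sigma$. Choose $Y$ with law in $\mathcal P$ and $\mathbb E\,YY^T=\Sigma$, and let $X_\Sigma$ be $X=WY$ rescaled. Properties (a)–(c) do not depend on the scale, so we prove them for $X$.

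By Lemma 3, $R_X=W^+X$ and $\Sigma_R(X)=\Sigma$. The rank function of an atomless law is continuous, so the linear relation holds on the whole support. Since $X=WR_X$ and $R_X$ lies in the span of the support of $X$, we have $\mathrm{ran}\,A=\mathrm{ran}\,\Sigma$.

By uniqueness of the maximizer of $J_W$, the law of $X$ is invariant under sign changes in an eigenbasis of $W$. So $\Sigma$ commutes with $W$, and $A=W\Sigma^{1/2}$. Thus $\mathrm{tr}(A\Sigma^{1/2})=h(W)=\Delta(X)/2$, proving (a). Part (b) follows because the quadratic term of $J_W$ is the same for all centered laws with covariance $A^2$.

For (c), apply Lemma 3 to $Y=R_Z$. Then $X=WR_Z$ has the maximizing law, and equality holds in (1). Since $X$ is atomless, it follows that

$$S(Z-Z')=S(X-X')\quad\text{almost surely}.$$

The law of $X$ is not concentrated on a line. By Fubini's theorem we can choose three pairs $(z_i,x_i)$, with the $x_i$ not collinear, that satisfy this identity with one another and with almost every $(Z,X)$. The two triangles have parallel, equally oriented sides, so $z_i=cx_i+b$ with $c>0$. Almost surely, $X$ is not collinear with some pair $x_i,x_j$. Then $Z$ is the intersection of the lines through $z_i$ and $z_j$ parallel to $X-x_i$ and $X-x_j$. Hence $Z=cX+b$.

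The law of $X_\Sigma$ does not depend on the choices of $W$ and $Y$. For rank at least two this follows from (c). For rank one, $X$ is atomless on a line, so $R_X$ and $X=WR_X$ are uniform on centered segments of that line. The invariance in (d) follows on replacing $W,Y$ by $OWO^T,OY$.

For continuity, let outer matrices $\Sigma_n$ converge to an outer $\Sigma$, and choose $W_n,Y_n$ as above with $\mathrm{tr}\,W_n=1$. Every subsequence has a further subsequence along which $W_n\to W$ and $Y_n\to Y$ in law. Then $W$ supports $\Sigma$, the law of $Y$ is in $\mathcal P$, and $\mathbb E\,YY^T=\Sigma$. The vectors $W_nY_n$ are uniformly bounded and converge in law to $WY$, which is atomless. Rescaling gives the claim. □

**Proof of Theorem 2.1:** We first show that $\mathcal K\subset\mathcal C_d$. By orthogonal equivariance it suffices to treat the set $D$ of diagonal matrices in $\mathcal K$, which we identify with vectors in $[0,\infty)^d$.

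By Lemma 2, the gauge $q$ of $D$ is the restriction of a norm to this orthant. The map $\lambda\mapsto q(\lambda)\lambda/\|\lambda\|_1$ is therefore a homeomorphism from $D$ onto a simplex. The facets correspond to the sets $\{\lambda_i=0\}$ and to the set $\{q=1\}$ of outer points. It follows that

$$\text{a continuous }f:D\to D\text{ that maps each facet into itself is onto.} \tag{7}$$

Indeed, on the simplex the straight-line homotopy from such a map to the identity keeps the boundary in the boundary, so the map has degree one.

Write each nonzero point of $D$ as $sm$, with $m$ outer and $0<s\le1$. Let $\beta_s$ be Bernoulli with mean $s$, independent of $X_m$, and put

$$f(sm)=\Sigma_R(\beta_sX_m),\qquad f(0)=0.$$

By Lemma 4(d), $X_m$ is invariant under coordinate sign changes, so $f$ takes values in $D$. By (4), $f(sm)$ is a polynomial in $s$ without constant term. Its coefficients are continuous in $m$, because the laws of the $X_m$ are atomless and vary continuously. Also $f(m)=m$, and if $m_i=0$ then the $i$th coordinate of $X_m$ vanishes. So (7) applies, and $\mathcal C_d=\mathcal K$.

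By Lemma 2 and separation, a matrix $\Sigma\succeq0$ is in $\mathcal K$ exactly when $\mathrm{tr}(W\Sigma)\le h(W)$ for all $W\succeq0$. By continuity, positive definite $W$ suffice. Lemma 3 identifies $h(W)$ with $\max J_W$, which proves (i).

For (ii), let $\Sigma=\Sigma_R(Z)$ and $A\succeq0$, and put $X=A(\Sigma^+)^{1/2}R_Z$. Then $\mathrm{Cov}(X)\preceq A^2$, so (1) and Lemma 1(a) give

$$\mathrm{tr}(A\Sigma^{1/2})=\mathbb E\,X^TR_Z\le\tfrac12\Delta(X)\le c_0\,\mathbb E\{N^T\mathrm{Cov}(X)N\}^{1/2}\le c_0\,\mathbb E\|AN\|.$$

Thus $\mathcal C_d\subset\mathcal E_d$.

Now let $\Sigma_0\in\kappa_d\mathcal E_d$ be nonzero, and let $\Sigma=t\Sigma_0$ be outer. With $A$ as in Lemma 4, that lemma and Lemma 1(b) give

$$\sqrt t\,\mathrm{tr}(A\Sigma_0^{1/2})=\tfrac12\Delta(X_\Sigma)\ge\tfrac12\Delta(AV_d)=c_0\sqrt{\kappa_d}\,\mathbb E\|AN\|\ge\mathrm{tr}(A\Sigma_0^{1/2})>0.$$

Hence $t\ge1$ and $\Sigma_0\in\mathcal C_d$.

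It remains to show that $\kappa_d$ is sharp. By Lemma 3 and Lemma 1(b,c), an orthogonal projection $P$ of rank $k$ satisfies

$$h(P)=\max_{t\ge0}\,(2t\sqrt{\tau_k}-t^2)=\tau_k. \tag{8}$$

So no multiple of $I$ in $\mathcal C_d$ exceeds $(\tau_d/d)I$. Averaging over orthogonal conjugates of $A$ and using convexity gives $\mathbb E\|AN\|\ge(\mathrm{tr}A/d)\,\mathbb E\|N\|$. Hence $\mathcal E_d$ contains

$$(c_0\mathbb E\|N\|/d)^2I=\kappa_d^{-1}(\tau_d/d)I.$$

This completes (ii). Part (iii) follows from (ii) and Lemma 1(d). □

**Proof of Theorem 2.2:** Let $F$ be atomless, and let $\alpha_1,\alpha_2,\alpha_3$ be the angles of the triangle $Z_1Z_2Z_3$. By (4) and a classical trigonometric identity,

$$3\,\mathrm{tr}\,\Sigma_R(F)=\mathbb E\sum_i\cos\alpha_i=1+4\,\mathbb E\prod_i\sin(\alpha_i/2). \tag{9}$$

So the trace is at least $1/3$, with equality exactly when $F$ is concentrated on a line. An atomless law on a line with unit direction $u$ has RCM $uu^T/3$.

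Conversely, let $\lambda\in D$ have trace greater than $1/3$. Let $\xi$ be uniform on $(0,1)$ and independent of $X_m$. We claim that

$$\mathrm{tr}\,\Sigma_R(\xi^LX_m)\to1/3\quad\text{as }L\to\infty,\text{ uniformly over outer }m\in D.$$

The laws of the $X_m$ form a compact family with no mass at zero. So $\log\|X_m\|$ is tight, uniformly in $m$. Among three independent copies of $\xi^LX_m$, the ratio of the largest norm to the second largest therefore tends to infinity in probability, uniformly in $m$. The angle at the farthest vertex tends to zero, and (9) proves the claim.

Fix $L$ such that all these traces are less than $\mathrm{tr}\,\lambda$. Define

$$f(sm)=\begin{cases}\Sigma_R(\xi^{2L(1-s)}X_m)&\text{if }1/2\le s\le1,\\ 2s\,\Sigma_R(\xi^LX_m)&\text{if }0\le s\le1/2.\end{cases}$$

All the laws involved are atomless and invariant under sign changes. So $f$ is a continuous map of $D$ into itself, and it preserves the facets as before. By (7), $\lambda=f(sm)$ for some $s$ and $m$. The choice of $L$ forces $s>1/2$, so $\lambda$ is the RCM of an atomless law. □

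**Proof of Corollary 2.1:** Apply (8) to the projection onto $k$ leading eigenvectors. By Lemmas 1(c) and 3, the maximizer of $J_P$ is a multiple of $V_k$ in $\mathrm{ran}\,P$, and its RCM has trace $\tau_k$. □

**Proof of Theorem 2.3:** Part (i) is Lemma 4(a,c). For (ii), identify $\mathrm{ran}\,\Sigma$ with $\mathbb R^k$ and write $X=X_\Sigma$.

If $k\le3$, Lemma 1(a,b) shows that $AV_k$ maximizes $\Delta$ among centered laws with covariance $A^2$. By Lemma 4(b), $X$ has the law of $AV_k$. For any $k$, the same conclusion holds whenever $X$ is elliptical, by Lemma 1(b,c) and Lemma 4(b). If the nonzero eigenvalues of $\Sigma$ are equal, then $X$ is spherical in $\mathbb R^k$ by Lemma 4(d), so this case is covered.

Now let $k\ge4$, and suppose that $X$ is elliptical while the nonzero eigenvalues of $\Sigma$ are not all equal. After rotation and rescaling, $X=AU$. Here $U$ is uniform on the unit sphere, and $A=\mathrm{diag}(a_1,\dots,a_k)$ with $a_1\ge\dots\ge a_k>0$ and $a_1>a_k$. Put

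$$\chi(t)=2P(U_1\le t)-1,\qquad T=S(A\Theta).$$

By (3), the first coordinate of the rank of $Au$, for $\|u\|=1$, is

$$r(u)=\gamma\,\mathbb E\,\Theta_1\chi(u^TT).$$

By Lemma 4(a) and sign symmetry, $r(u)=\ell u_1$ for a constant $\ell$. We compute $\ell$ in two ways. Taking $u$ to be the first coordinate vector gives $\ell=\gamma\,\mathbb E\,\Theta_1\chi(T_1)$. Averaging over $U$ gives

$$\ell=k\,\mathbb E\,U_1r(U)=\gamma\rho\,\mathbb E\,\Theta_1T_1,\qquad\text{where }\rho=k\,\mathbb E\,U_1\chi(U_1).$$

Put $\varphi(t)=t\{\chi(t)-\rho t\}$. Since $\Theta_1=T_1\|A\Theta\|/a_1$, the two expressions imply $\mathbb E\,\|A\Theta\|\varphi(T_1)=0$. The vector $T$ has density proportional to $\|A^{-1}u\|^{-k}$ on the sphere, and $\|A\Theta\|=1/\|A^{-1}T\|$. Therefore

$$\mathbb E\,\varphi(U_1)w(U_1)=0,\qquad\text{where }w(t)=\mathbb E\big(\|A^{-1}U\|^{-k-1}\mid U_1=t\big). \tag{10}$$

The function $\varphi$ is even, and $\mathbb E\,\varphi(U_1)=0$. Because $k\ge4$, $\chi$ is strictly concave on $[0,1]$. So there is $t_0\in(0,1)$ such that $\varphi>0$ on $(0,t_0)$ and $\varphi<0$ on $(t_0,1)$.

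Given $U_1=t$, we have $\|A^{-1}U\|^2=t^2/a_1^2+(1-t^2)\Lambda$, where the law of $\Lambda$ does not depend on $t$ and $\Lambda>1/a_1^2$ almost surely. Hence $w$ is even and strictly increasing in $|t|$. It follows that

$$\mathbb E\,\varphi(U_1)w(U_1)=\mathbb E\,\varphi(U_1)\{w(U_1)-w(t_0)\}<0,$$

contrary to (10). This proves (ii).

For $d\ge4$, part (ii) exhibits matrices in $\mathcal C_d$ that no elliptical law attains. For $d\le3$, every $X_m$ has the law of some $AV_d$, by Lemmas 1(a,b) and 4(b). So the vectors $\beta_sX_m$ in the proof of Theorem 2.1 are all elliptical, and their rotations attain all of $\mathcal C_d$.

Finally, let $d\le3$ and let $A\succeq0$ be nonzero. Given $N$, the variable $N^TAV_d$ is uniform on $[-\sqrt3\|AN\|,\sqrt3\|AN\|]$. By (3), the rank of $Av$ is $c_0\,\mathbb E(NN^TA/\|AN\|)\,v$ for $\|v\|\le\sqrt3$. This gives (2). For $\Sigma=\Sigma_R(AV_d)$ it also gives $\mathrm{tr}(A\Sigma^{1/2})=c_0\mathbb E\|AN\|$, so $\Sigma$ is outer. This verifies Remark 2.2. □

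**Proof of Theorem 3.1:** Fix a unit vector $u$ and points $z_1,z_2,z_3$. With indices modulo three, put $a_i=u^TS(z_i-z_{i+1})$ and

$$K=-(a_1a_2+a_2a_3+a_3a_1).$$

By (4) and symmetry, $u^T\Sigma_R(F)u=\mathbb E K/3$ when the points are drawn independently from $F$.

We claim that $0\le K\le1$. The upper bound holds because $K$ is affine in each $a_i$ and takes only the values $1$ and $-3$ at the vertices of $[-1,1]^3$. For the lower bound, suppose that the points are distinct, with side lengths $\ell_i=\|z_i-z_{i+1}\|$ and semiperimeter $p$. The relation $\sum_i\ell_ia_i=0$ gives

$$\ell_1\ell_2\ell_3K=\sum_i(p-\ell_i)\ell_i^2a_i^2\ge0 .$$

If two points coincide, $K$ is a square. This proves the claim.

Write $\Sigma=\Sigma_R(F)$, $\eta=\eta(\varepsilon)$ and $g=g_k$. Conditioning on whether all three points come from $F$ yields

$$\Sigma_R((1-\varepsilon)F+\varepsilon H)=(1-\varepsilon)^3(\Sigma+\eta M),\qquad 0\preceq M\preceq I. \tag{11}$$

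For any unit vector $e$, the value $M=ee^T$ can be approached. To see this, take $H$ uniform on the segment from $-Le$ to $Le$ and let $L\to\infty$. The rank of a fixed point $z$ tends to $(1-\varepsilon)R(z,F)$. The rank of $Lxe$, for $0<|x|\le1$, tends to $(1-\varepsilon+\varepsilon|x|)\,\mathrm{sgn}(x)\,e$. Finally,

$$\varepsilon\int_0^1(1-\varepsilon+\varepsilon x)^2\,dx=(1-\varepsilon)^3\eta .$$

Suppose that $\eta>g$, and take $e=v_{k+1}$. In $\Sigma+\eta ee^T$, the vector $v_{k+1}$ has an eigenvalue strictly above the $(k+1)$th largest. So its distance from any leading $k$-dimensional eigenspace tends to zero as $L\to\infty$. Hence $b_k=\pi/2$.

Suppose that $\eta<g$. The upper bound follows the $\sin2\theta$ argument of Davis and Kahan (1970). For $0\le t\le\eta$, the matrix $\Sigma+tM$ has a positive $k$th gap. Its leading eigenspace $E_t$, and the largest principal angle $\theta(t)$ between $E_t$ and $E_0$, are therefore continuous in $t$.

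If $0<\theta=\theta(t)<\pi/2$, there are unit vectors $x\in E_0$ and $y\perp E_0$ such that

$$\tilde x=x\cos\theta+y\sin\theta\in E_t,\qquad \tilde y=-x\sin\theta+y\cos\theta\perp E_t .$$

From $\tilde x^T(\Sigma+tM)\tilde y=0$ we obtain

$$g\sin\theta\cos\theta\le t\,|\tilde x^TM\tilde y|=t\,|\tilde x^T(M-I/2)\tilde y|\le t/2 .$$

Thus $\sin2\theta\le\eta/g<1$. By continuity $\theta(t)$ never reaches $\pi/4$, and so $\theta(\eta)\le\frac12\arcsin(\eta/g)$.

For sharpness, take $e=v_k\cos\phi+v_{k+1}\sin\phi$ with $0<\phi<\pi/2$ and $\cos2\phi=-\eta/g$. Only the plane of $v_k$ and $v_{k+1}$ is affected. Its eigenvectors turn through the angle $\theta$ with

$$\tan2\theta=\frac{\eta\sin2\phi}{g+\eta\cos2\phi},$$

which gives $\sin2\theta=\eta/g$. □

**Proof of Corollary 3.1:** The condition $\varepsilon_k^*(F)=\varepsilon_k$ means that $g_k=\eta(\varepsilon_k)$. If it holds for all $k$, then in an eigenbasis

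$$\Sigma_R(F)=\mathrm{diag}(\mu_1,\dots,\mu_{d-1},0)+\lambda_dI .$$

By Lemma 2 and the equality $\mathcal K=\mathcal C_d$, the first matrix on the right is in $\mathcal C_d$. The converse follows from the definition of $\mathcal C_d$.

By Corollary 2.1, $g_k\le\lambda_k\le\tau_k/k$, with equality for $V_k$ in a $k$-dimensional subspace. Also $g_k\le\lambda_1\le1/3$. Finally, $\varepsilon\le\eta(\varepsilon)$ gives

$$\tfrac12d(d-1)\min_k\varepsilon_k^*(F)\le\sum_kk\,g_k\le\mathrm{tr}\,\Sigma_R(F)<\tfrac12 .$$

□
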